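# Categorical Temporal-Difference Learning and the Cramér–Rao Bound: Dominance and Optimal Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether bootstrapping improves on Monte Carlo estimation under function approximation, and show that the answer depends on the loss. Consider on-policy episodic evaluation with any well-specified softmax-linear model. Categorical temporal-difference learning with the KL loss has asymptotic variance at most the Cramér–Rao bound for Monte Carlo estimation from initial-state returns. With one output head per time step, it dominates Monte Carlo at every state. No other smooth, strictly proper loss has this property, and the squared, Cramér and preconditioned KL updates can lose to Monte Carlo by an unbounded factor. When parameters are shared over a horizon $H$, we determine the worst-case variance inflation of every eligibility trace exactly. It is $\Omega(H)$ for all $j$-step methods, including every-visit Monte Carlo, and $\Omega(\sqrt H)$ for every TD($\lambda$). The optimum is $(\pi^{-1}\log H+O(1))^2$, attained by the harmonic trace $1/(2k+1)$. We also prove large-deviation and finite-sample versions. None of these results requires Bellman completeness.

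## 1. Introduction

Temporal-difference (TD) learning replaces observed returns by the learner's own later predictions. The usual justification is that this makes better use of data, and whether it does is an old question (Sutton & Barto, 2018, Section 6.2). For tables it has been answered: batch TD is asymptotically at least as accurate as Monte Carlo (MC) estimation, and gains when trajectories merge (Grünewälder & Obermayer, 2011; Cheikhi & Russo, 2023). These arguments do not cover function approximation.

Many large-scale agents also replace the squared loss by a KL loss on categorical distributions (Bellemare et al., 2017; Farebrother et al., 2024). Kastner et al. (2025) call the distributional version of this update KL-CTD, and ask what it offers for value estimation. They derive tabular asymptotic variances, but for bootstrapped methods these are implicit solutions of Lyapunov equations and give no ordering. Maystre et al. (2025) find that cross-entropy bootstrapping outperforms MC training of language-model classifiers. Their supporting theory is again tabular.

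This paper connects the two questions: the KL loss is what allows the variance reduction of bootstrapping to survive function approximation. Section 3 gives a two-step example in which three other updates fail. Section 4 reduces the variance of KL-CTD, for arbitrary environments and features, to a deterministic inequality on sequences. Section 5 uses this to prove dominance over MC, and extends the comparison to large deviations. Section 6 contains our main theorem, which identifies the best guarantee that an eligibility trace can give at all states simultaneously when parameters are shared across time.

## 2. Background

We consider a finite Markov decision process under a fixed policy. An episode is a sequence $X_0,R_0,X_1,\dots,X_H$, where $X_0\sim\mu$ and the law of $(R_t,X_{t+1})$ given the past depends only on $X_t$. There is an absorbing state $\dagger$ with zero reward, and $X_t=\dagger$ for $t\ge H$. Episodes are independent. Each state $x$ is visited with some probability $\nu(x)>0$, and $\mathcal F_t$ denotes the history up to and including $X_t$. The return is $G_t=\sum_{u\ge t}\gamma^{u-t}R_u$, with $\gamma\in[0,1]$.

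### 2.1. Categorical distributional reinforcement learning

Fix locations $z_1<\dots<z_m$, one of which is $0$. The two-hot vector $h(y)$ clips $y$ to $[z_1,z_m]$ and splits it between the adjacent locations so as to preserve its mean. Let $B_t$ be the matrix with columns $h(R_t+\gamma z_j)$. Write $B_{s:u}=B_s\cdots B_{u-1}$ and $B_{s:s}=\mathrm{Id}$. The categorical fixed point (Rowland et al., 2018) satisfies
$$\tilde p(\dagger)=h(0),\qquad \tilde p(x)=\mathbb E[B_t\,\tilde p(X_{t+1})\mid X_t=x].$$
Its mean is $\tilde V(x)=z^\top\tilde p(x)$.

The fixed point is the law of a *rounded return* $Z_t=z_{I_t}$. Set $Z_t=0$ for $t\ge H$. Working backwards, draw $I_t$ from $h(R_t+\gamma Z_{t+1})$ using an independent uniform variable $\omega_t$. Then, for $s\le u$,
$$\mathbb P(I_s=i,\ I_u=j\mid\mathcal F_u)=(B_{s:u})_{ij}\,\tilde p_j(X_u).\tag{1}$$
If all returns lie on the grid, then $Z_t=G_t$. More generally, if no clipping occurs, the rounding errors are centred and uncorrelated given the episode. In that case $\tilde V$ is the true value function, and rounding adds at most $\frac14\max_i(z_{i+1}-z_i)^2\sum_{k<H}\gamma^{2k}$ to the variance of the return.

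### 2.2. Function approximation and traces

Given features $\psi_i(x)\in\mathbb R^d$ and base distributions $q(x)$, let
$$p_i^\theta(x)\propto q_i(x)\exp(\theta^\top\psi_i(x)),\qquad V^\theta(x)=z^\top p^\theta(x).$$
Zeros of $q(x)$ mask impossible locations, and $q(\dagger)=h(0)$. The matrix $\Psi(x)$ has rows $\psi_i(x)^\top$. The following assumption is in force throughout.

**Assumption 2.1.** *There is exactly one $\theta^*$ with $p^{\theta^*}=\tilde p$.*

The model need not be closed under Bellman backups. For a real array $K=(K_{sr})$, define the update from one episode by
$$U(\theta)=\sum_{0\le s\le r<H}K_{sr}\,\Psi(X_s)^\top B_{s:r}\big(B_r\,p^\theta(X_{r+1})-p^\theta(X_r)\big).\tag{2}$$
We call $K$ a *trace* if $K_{sr}=\kappa_{r-s}$ with $1=\kappa_0\ge\dots\ge\kappa_{H-1}\ge0$. Put $\kappa_k=0$ for $k\ge H$ and $w_j=\kappa_{j-1}-\kappa_j$. For a trace, Equation (2) is the negative KL gradient towards a mixture of $j$-step targets:
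$$U(\theta)=\sum_{s=0}^{H-1}\Psi(X_s)^\top\Big(\sum_{j\ge1}w_jB_{s:s+j}\,p^\theta(X_{s+j})-p^\theta(X_s)\Big).\tag{3}$$
The choice $w_1=1$ is *one-step KL-CTD*, $w_H=1$ is every-visit MC, and $\kappa_k=\lambda^k$ is TD($\lambda$).

The algorithm is $\theta_{k+1}=\theta_k+\alpha_kU_k(\theta_k)$, where $U_k$ uses episode $k$ and $\alpha_k=\alpha_0k^{-\beta}$ with $\beta\in(1/2,1)$. We study the average $\bar\theta_n$ of the first $n$ iterates, whose limiting variance does not depend on the learning rate. Define
$$A=-\nabla\,\mathbb E[U(\theta)]\big|_{\theta^*},\qquad \Sigma=\mathbb E[U(\theta^*)U(\theta^*)^\top],\qquad \Gamma=A^{-1}\Sigma A^{-\top}.$$
We call $\Gamma$ the asymptotic covariance. It is taken to be infinite if $A$ has an eigenvalue with non-positive real part.

### 2.3. The Monte Carlo benchmark

Let $S_t=\psi_{I_t}(X_t)-\Psi(X_t)^\top\tilde p(X_t)$ be the score at time $t$. For a stopping time $\sigma\le H$, the labelled example $(X_\sigma,Z_\sigma)$ has Fisher information $F_\sigma=\mathbb E[S_\sigma S_\sigma^\top]$. For a quantity with gradient $b$ at $\theta^*$, the Cramér–Rao bound is
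$$\mathrm{CR}_\sigma(b)=\sup_v\{2b^\top v-v^\top F_\sigma v\}.$$
This equals $b^\top F_\sigma^{-1}b$ when $F_\sigma$ is invertible. No regular estimator based on these examples has smaller asymptotic variance, and maximum likelihood attains the bound (van der Vaart, 1998).

This benchmark is at least as demanding as tabular MC. Let $b=\nabla V^{\theta^*}(x)$, and let $\sigma$ be the time of the visit to $x$, or $H$ if there is none. Cauchy–Schwarz gives
$$\mathrm{CR}_\sigma(b)\le \mathrm{Var}(Z\mid x)/\nu(x),\tag{4}$$
which is the asymptotic variance of the sample mean of the rounded returns at $x$.

## 3. Motivation: bootstrapping can increase variance

Other losses are obtained by inserting a matrix $W(p^\theta(X_s))$ after $\Psi(X_s)^\top$ in Equation (2). Write $J(p)=\mathrm{diag}(p)-pp^\top$, and let $C$ be the lower-triangular matrix of ones.

A *two-branch problem* has $\gamma=1$ and two equally likely paths $x_j\to y_j\to\dagger$, for $j\in\{1,2\}$. The only reward comes last, and is drawn from a full-support distribution $p^j$ on the grid. The logits are $\log p^j+\vartheta_j\psi^j$ at $x_j$, and $\log p^j+\vartheta\psi^j$ at $y_j$, where $\psi^j\in\mathbb R^m$ is non-constant. The parameter is $(\vartheta_1,\vartheta_2,\vartheta)$, and its true value is zero.

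**Proposition 3.1.** *Take $z=(-1,0,1)$ and*
$$p^1=(\tfrac\varepsilon2,1-\varepsilon,\tfrac\varepsilon2),\quad \psi^1=z/\varepsilon,\quad p^2=(\varepsilon,\tfrac{1-\varepsilon}2,\tfrac{1-\varepsilon}2),\quad \psi^2=(2,-1,-1)/\varepsilon.$$
*As $\varepsilon\to0$, the asymptotic variances of the value estimate at $x_1$ are as follows.*

| Update | $W(p)$ | MC | One-step TD |
|---|---|---|---|
| Squared error of the mean | $J(p)zz^\top$ | $2\varepsilon$ | $162/7225+o(1)$ |
| Cramér | $J(p)C^\top C$ | $2\varepsilon$ | $18/2209+o(1)$ |
| Preconditioned KL (Kastner et al., 2025) | $C^\top C$ | $2\varepsilon$ | $2/289+o(1)$ |
| KL | $\mathrm{Id}$ | $2\varepsilon$ | $2\varepsilon/(10-9\varepsilon)$ |

The first row also describes classical linear TD with features $\nabla V^{\theta^*}$. Under the first three updates, bootstrapping is arbitrarily harmful although the model is correct. Under the KL loss it helps by a factor approaching ten. The two paths never merge, so this gain is not the one described by tabular theory.

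## 4. A martingale perspective on KL-CTD

Let $\mathbb V_r$ be the space of real sequences on $\mathbb Z$ that vanish outside $\{0,\dots,r\}$. For $f\in\mathbb V_{H-1}$, define
$$N_r(f)=\sum_{s=0}^rK_{sr}f_s,\qquad Q(f)=\sum_{r=0}^{H-1}N_r(f)\,(f_r-f_{r+1}).$$
These depend on $K$ alone. For a trace, summation by parts gives
$$2Q(f)=\mathcal E(f):=\sum_{j\ge1}w_j\sum_{s\in\mathbb Z}(f_s-f_{s+j})^2,\tag{5}$$
so $Q$ is positive definite.

Under the KL loss, the drift, the noise and the Fisher information are all built from the same scores. We split each score according to the transition $r$ at which its randomness is revealed.

**Proposition 4.1.** *For each $v\in\mathbb R^d$ there are random sequences $f^r\in\mathbb V_r$, $0\le r<H$, such that for every array $K$ and stopping time $\sigma$,*
$$v^\top Av=\sum_r\mathbb E\,Q(f^r),\qquad v^\top\Sigma v\le\sum_r\mathbb E\,N_r(f^r)^2,\qquad v^\top F_\sigma v=\sum_r\mathbb E\,(f^r_\sigma)^2.$$
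*If $Q$ is positive definite, so is $A+A^\top$.*

**Corollary 4.2.** *Suppose that $Q$ is positive definite, and that for some $\tau_1,\tau_2>0$,*
$$2Q(f)\ge N_r(f)^2/\tau_1+f_t^2/\tau_2\tag{6}$$
*for all $r<H$, all $f\in\mathbb V_r$, and all values $t$ taken by $\sigma$. Then $b^\top\Gamma b\le\tau_1\tau_2\,\mathrm{CR}_\sigma(b)$ for every $b$.*

Each term of the decomposition is itself realised by an environment. For non-zero $f\in\mathbb V_r$, the *corridor* is the deterministic path $x_0\to\dots\to x_r\to\dagger$ with $\gamma=1$, whose only reward is a final fair coin on $z=(0,1)$. It has one parameter, and logits $(-\theta f_s,\theta f_s)$ at $x_s$. Direct substitution gives
$$A=Q(f),\qquad\Sigma=N_r(f)^2,\qquad F_t=f_t^2.\tag{7}$$

The next result confirms that $\Gamma$ describes the algorithm.

**Proposition 4.3.** *For every trace and initialisation, $\theta_k\to\theta^*$ almost surely, and $\sqrt n(\bar\theta_n-\theta^*)\xrightarrow{d}\mathcal N(0,\Gamma)$.*

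## 5. Dominance over Monte Carlo estimation

### 5.1. Asymptotic variance

A model has *per-step heads* if each non-terminal state occurs at only one time, and different times use disjoint blocks of $\theta$. The features within each block are arbitrary.

**Theorem 5.1.** *One-step KL-CTD satisfies the following.*

*(i) For every model and every $b$, we have $b^\top\Gamma b\le\mathrm{CR}_0(b)$. More generally, $b^\top\Gamma b\le(t+1)\,\mathrm{CR}_t(b)$.*

*(ii) With per-step heads, $\Gamma^{(t)}\preceq(F_t^{(t)})^{-1}$ for every $t$, where the superscript selects the diagonal block for time $t$.*

The right-hand side of (ii) is the covariance of MC maximum likelihood. In this setting, bootstrapping is therefore at least as accurate at every state, for the mean and for every other smooth statistic of the return distribution.

This property singles out the KL loss. A smooth proper scoring rule has $W(p)=J(p)M(p)$, where $M(p)$ is the Hessian of its convex potential. We call it strictly proper if $M(p)$ is positive definite on $\mathbf 1^\perp$.

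**Proposition 5.2.** *Fix a grid and a smooth, strictly proper loss. Suppose that on every two-branch problem, the covariance of $(\vartheta_1,\vartheta_2)$ under one-step TD is at most that under MC with the same loss. Then the update is a constant multiple of the KL update.*

### 5.2. Large deviations

Dominance also holds for errors of fixed size. Let $\Theta$ be a compact convex set containing $\theta^*$. A *batch solution* is a point $\hat\theta_n\in\Theta$ such that
$$(\theta-\hat\theta_n)^\top\sum_{k\le n}U_k(\hat\theta_n)\le0\quad\text{for all }\theta\in\Theta.$$
These are the fixed points of projected updates on a replay buffer. One exists by Brouwer's theorem, and our bounds hold for all of them. Define
$$\Lambda=\mathrm{diam}(\Theta)\max_{x,i}\|\psi_i(x)\|,\qquad \chi_n=1+d\log\big(4nH(1+\Lambda)^2\big),$$
$$\mathcal I(\theta)=-\log\mathbb E\exp\big(-\mathrm{KL}(p^\theta(X_0)\,\|\,\tilde p(X_0))\big).$$

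**Theorem 5.3.** *Fix an initial state $x$ and $\varepsilon>0$. Let $\mathcal I_\varepsilon$ be the infimum of $\mathcal I$ over $\{\theta\in\Theta:|V^\theta(x)-\tilde V(x)|>\varepsilon\}$. For every $n$, one-step batch solutions satisfy*
$$\mathbb P\big(|V^{\hat\theta_n}(x)-\tilde V(x)|>\varepsilon\big)\le\exp(\chi_n-n\mathcal I_\varepsilon).$$
*Conversely, let $\hat V_n$ be computed from $n$ examples $(X_0,Z_0)$. Suppose it is consistent for $V^\theta(x)$ whenever $Z_0\sim p^\theta(X_0)$ with $\theta\in\Theta$, and the law of $X_0$ has the same support as $\mu$. Then*
$$\liminf_n\tfrac1n\log\mathbb P\big(|\hat V_n-\tilde V(x)|>\varepsilon\big)\ge-\mathcal I_\varepsilon.$$

Thus the error exponent of KL-CTD is at least that of every consistent estimator based on initial-state returns.

## 6. Shared parameters and optimal traces

With shared parameters, noise at one time can corrupt predictions at another, and Theorem 5.1(i) weakens as $t$ grows. We now ask how close a single update rule can stay to all of the MC benchmarks at once.

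**Definition 6.1.** The *inflation factor* of an array $K$ is
$$P_H(K)=\sup\frac{b^\top\Gamma b}{\mathrm{CR}_\sigma(b)}.$$
The supremum is over environments of horizon $H$, discounts, grids, models satisfying Assumption 2.1, stopping times $\sigma$, and vectors $b$ with $0<\mathrm{CR}_\sigma(b)<\infty$.

### 6.1. Asymptotic setting

The worst case is attained on a mixture of corridors, which gives an exact formula.

**Proposition 6.2.** *If $Q$ is not positive definite, then $P_H(K)=\infty$. Otherwise, $P_H(K)$ is the maximum of $\tau_1\tau_2$ over $(\tau_1,\tau_2)$ in the convex hull of*
$$\big\{\big(N_r(f)^2,\|f\|_\infty^2\big):\ r<H,\ f\in\mathbb V_r,\ Q(f)=1\big\}.$$

For a trace, define
$$L=\sum_{k<H}\kappa_k=\sum_jjw_j,\qquad \rho=\max_{0\ne f\in\mathbb V_{H-1}}\frac{\|f\|_\infty^2}{\mathcal E(f)}.$$
Here $L$ is the mean look-ahead. To interpret $\rho$, join times $s$ and $s+j$ by a conductance $w_j$, and ground all times outside $\{0,\dots,H-1\}$. Then $\rho$ is the largest effective resistance to ground.

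**Proposition 6.3.** *Every trace satisfies $L\rho/2\le P_H(K)\le(1+\sqrt{L\rho})^2$.*

Short backups make $\rho$ large, and long backups make $L$ large. The best compromise spreads the look-ahead evenly over all scales.

**Theorem 6.4.** *For every $H\ge1$, the following hold.*

*(i) Every real array $K$ satisfies $P_H(K)\ge(\pi^{-1}\log H)^2$.*

*(ii) The harmonic trace $\kappa_k=1/(2k+1)$ satisfies $P_H(K)\le(\pi^{-1}\log H+5/2)^2$.*

*(iii) Every $j$-step method, including every-visit MC, has $P_H(K)\ge H/8$. Every TD($\lambda$) has $P_H(K)\ge\sqrt H/8$.*

The harmonic trace is therefore optimal, including the leading constant, and it has no parameter to tune. By Equation (4), its value estimate at every state $x$ has asymptotic variance at most
$$(\pi^{-1}\log H+5/2)^2\,\mathrm{Var}(Z\mid x)/\nu(x),$$
whatever the features. For the other three updates of Section 3, the inflation factor is infinite for every array when $H\ge2$ (Appendix A).

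Changing the loss cannot improve on (i). Its proof uses a single environment, the corridor of length $H$, and varies only the features. Suppose that each term of Equation (2) includes a matrix depending on the history up to $X_r$ and smoothly on the predictions along it, but not otherwise on the features. This covers the losses above, preconditioners and state-dependent $\lambda$. On the corridor these matrices are deterministic at $\theta^*$, and the TD errors are centred and lie in a one-dimensional space. The rule therefore has the same $A$ and $\Sigma$ as some fixed array $K$, and (i) applies.

### 6.2. Finite-sample setting

The $\log^2H$ guarantee does not depend on a long burn-in. Write $\mathrm{Hel}^2(p,p')=\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2$, and let
$$\mathrm{err}(\theta)=\sup_\sigma\mathbb E\,\mathrm{Hel}^2\big(p^\theta(X_\sigma),\tilde p(X_\sigma)\big).$$

**Theorem 6.5.** *For every $n$ and $\eta\in(0,1)$, with probability at least $1-\eta$, every batch solution for the harmonic trace satisfies*
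$$\mathrm{err}(\hat\theta_n)\le\varepsilon_n:=\frac{7(\log H+5)^2\,(\chi_n+\log(1/\eta))}{n}.$$
*On the same event, for every state $x$,*
$$\big(V^{\hat\theta_n}(x)-\tilde V(x)\big)^2\le8\,\mathrm{Var}(Z\mid x)\frac{\varepsilon_n}{\nu(x)}+2(z_m-z_1)^2\frac{\varepsilon_n^2}{\nu(x)^2}.$$

The rate $\varepsilon_n$ involves no eigenvalue of the features, and depends on the number of locations only through $d$ and $\log(1+\Lambda)$.

## 7. Conclusion

The KL loss gives bootstrapping a guarantee under function approximation that the squared and Cramér losses lack. One-step KL-CTD meets or improves on the MC Cramér–Rao bound at initial states, and at all states with per-step heads. With shared parameters, the best uniform guarantee loses a factor $(\pi^{-1}\log H+O(1))^2$, and the harmonic trace achieves it.

The results concern on-policy evaluation, bounded horizons and well-specified return distributions. The benchmark uses one labelled state per episode. With shared parameters we do not claim instance-wise dominance over every-visit MC, and the lower bound does not cover rules that adapt their weights to the features. Misspecified models, off-policy data and control are natural next steps.

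# APPENDICES

Appendices A–D prove the results of Sections 3–6 in order. Appendix E discusses related work and the origins of the techniques.

## A. Proof of Proposition 3.1

In a general two-branch problem, let
$$\phi^j=W(p^j)^\top\psi^j,\qquad c_j=(\phi^j)^\top J(p^j)\psi^j,\qquad s_j=(\phi^j)^\top J(p^j)\phi^j,$$
and suppose $c_j>0$. The update of $\vartheta$ has linearised mean $-\frac12(c_1+c_2)\vartheta$ and noise variance $\frac12(s_1+s_2)$. Under one-step TD, the update of $\vartheta_j$ has linearised mean $\frac12c_j(\vartheta-\vartheta_j)$, and no noise at $\theta^*$. Under MC it has mean $-\frac12c_j\vartheta_j$ and noise variance $\frac12s_j$, uncorrelated across $j$. The covariances of $(\vartheta_1,\vartheta_2)$ are therefore
$$\Gamma_{\rm TD}=\frac{2(s_1+s_2)}{(c_1+c_2)^2}\mathbf 1\mathbf 1^\top,\qquad \Gamma_{\rm MC}=\mathrm{diag}\big(2s_1/c_1^2,\ 2s_2/c_2^2\big).\tag{8}$$

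In the stated instance, $J(p^1)\psi^1=z/2$ and $J(p^2)\psi^2=(1-\varepsilon)(3,-\frac32,-\frac32)$. Also $C^\top Cz=z-\mathbf 1$ and $\partial V^\theta(x_1)/\partial\vartheta_1=1$. This gives the values below, with the branch-2 entries of the first three rows stated to leading order.

| Update | $c_1$ | $s_1$ | $\phi^2$ | $c_2$ | $s_2$ |
|---|---|---|---|---|---|
| Squared | $1$ | $\varepsilon$ | $-\frac92z$ | $81/4$ | $81/16$ |
| Cramér | $1/2$ | $\varepsilon/4$ | $(\frac92,\frac32,0)$ | $45/4$ | $9/16$ |
| Preconditioned | $1/\varepsilon$ | $1/\varepsilon$ | $(3,1,0)/\varepsilon$ | $15/(2\varepsilon)$ | $1/(4\varepsilon^2)$ |
| KL | $1/\varepsilon$ | $1/\varepsilon$ | $\psi^2$ | $9(1-\varepsilon)/\varepsilon$ | $9(1-\varepsilon)/\varepsilon$ |

Substituting into Equation (8) proves the proposition. ∎

For any array $K$ with finite $\Gamma$, the value estimate at $y_1$ has the variance in the last column of Proposition 3.1. Its Cramér–Rao bound at time 1 is $2\varepsilon/(10-9\varepsilon)$. Hence the first three updates have infinite inflation factor for every array.

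## B. Proofs of results from Section 4

### B.1. Proof of Proposition 4.1

Let $g_s=v^\top S_s$ for $0\le s<H$, and $g_s=0$ otherwise. Let $\mathcal G_r$ be generated by $\mathcal F_r$ and $\omega_0,\dots,\omega_{r-1}$. Define
$$f_s^r=\mathbb E[g_s\mid\mathcal G_{r+1}]-\mathbb E[g_s\mid\mathcal G_r].$$
The index $I_s$ is a function of $(R_u,\omega_u)_{u\ge s}$, so its law given $\mathcal G_s$ is $\tilde p(X_s)$. Thus $\mathbb E[g_s\mid\mathcal G_s]=0$. It follows that $f^r\in\mathbb V_r$, and that $g=\sum_rf^r$ is a sum of martingale differences.

**Drift.** The derivative of $p_j^\theta(x)$ at $\theta^*$ in direction $v$ is $\tilde p_j(x)$ times the corresponding score in direction $v$. By Equation (1) and $\mathbb E[g_u\mid\mathcal F_u]=0$, the derivative of $v^\top\Psi(X_s)^\top B_{s:u}p^\theta(X_u)$ is $\mathbb E[g_sg_u\mid\mathcal F_u]$. Therefore
$$v^\top Av=\sum_{s\le r}K_{sr}\,\mathbb E[g_s(g_r-g_{r+1})]=\mathbb E\,Q(g)=\sum_r\mathbb E\,Q(f^r).$$
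The last step uses orthogonality of martingale differences.

**Noise.** By Equation (1), and because the $\omega_t$ are independent of the episode,
$$v^\top U(\theta^*)=\sum_{s\le r}K_{sr}\big(\mathbb E[g_s\mid\mathcal F_{r+1}]-\mathbb E[g_s\mid\mathcal F_r]\big)=\mathbb E\Big[\sum_rN_r(f^r)\Bigm|\mathcal F_H\Big].$$
In particular $\mathbb E\,U(\theta^*)=0$. Jensen's inequality and orthogonality give the bound on $v^\top\Sigma v$.

**Information.** The variables $f_\sigma^r=\sum_{t\le r}\mathbb 1\{\sigma=t\}f_t^r$ are martingale differences that sum to $g_\sigma$. This gives the third identity.

Finally, if $g=0$ almost surely then $p^{\theta^*+v}=p^{\theta^*}$, so $v=0$ by Assumption 2.1. Hence $v^\top Av=\mathbb E\,Q(g)>0$ for $v\ne0$ when $Q$ is positive definite. ∎

### B.2. Proof of Corollary 4.2

Apply Equation (6) to $f^r$ with $t=\sigma$, take expectations and sum over $r$. Proposition 4.1 gives
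$$2v^\top Av\ge v^\top\Sigma v/\tau_1+v^\top F_\sigma v/\tau_2\quad\text{for all }v.$$
Take $v=A^{-\top}b$, so that $v^\top Av=b^\top v$. Then
$$b^\top\Gamma b=v^\top\Sigma v\le\tau_1\big(2b^\top v-v^\top F_\sigma v/\tau_2\big)\le\tau_1\tau_2\,\mathrm{CR}_\sigma(b).\qquad∎$$

### B.3. An exponential inequality

Fix a trace and a parameter $\theta$, and let $\Xi(\theta)=(\theta-\theta^*)^\top U(\theta)$. For $0\le t<H$, put
$$\ell_t=\log\frac{p^\theta_{I_t}(X_t)}{\tilde p_{I_t}(X_t)}.$$
Put $\ell_t=0$ for all other integers, and let $\mathcal F_t$ be trivial for $t<0$. With $a_t=e^{\ell_t/2}-1$, we have $\mathbb E[e^{\ell_t}\mid\mathcal F_t]=1$. For $t\geq 0$ we also have $\mathbb E[a_t^2\mid\mathcal F_t]=\mathrm{Hel}^2(p^\theta(X_t),\tilde p(X_t))\le2$. Recall that $L=\sum_jjw_j$, and define
$$y_{su}=\mathbb E[(a_s-a_u)^2\mid\mathcal F_s],\qquad Y_s=\frac1L\sum_jw_j\,y_{s,s+j},\qquad Y=\sum_{s\in\mathbb Z}Y_s.$$
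All sums have finitely many non-zero terms.

**Lemma B.1.** *Every trace satisfies $\mathbb E\exp\big(\frac12(\Xi/L+Y)\big)\le1$. The one-step trace also satisfies $\mathbb E\,e^{\Xi}\le e^{-\mathcal I(\theta)}$.*

*Proof.* For $s<u$, let $\xi_{su}=\mathbb E[e^{\ell_u}(\ell_s-\ell_u)\mid\mathcal F_u]$, and let $D_t=\mathbb E[e^{\ell_t}\ell_t\mid\mathcal F_t]$. The difference between $\ell_s$ and $(\theta-\theta^*)^\top\psi_{I_s}(X_s)$ depends only on $X_s$. So for $s\ge0$, Equation (1) gives
$$(\theta-\theta^*)^\top\Psi(X_s)^\top\big(B_{s:u}p^\theta(X_u)-p^\theta(X_s)\big)=\xi_{su}+D_u-D_s.$$
The right-hand side vanishes for $s<0$ and for $s\ge H$. Summing over $s\in\mathbb Z$ cancels the $D$ terms, and Equation (3) yields
$$\Xi=\sum_jw_j\sum_{s\in\mathbb Z}\xi_{s,s+j}.$$

Apply Jensen's inequality under the conditional law tilted by $e^{\ell_u}$, and then condition on $\mathcal F_s$. This gives
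$$\mathbb E[e^{\xi_{su}}\mid\mathcal F_s]\le\mathbb E[e^{\ell_s}\mid\mathcal F_s]=1,$$
$$\mathbb E[e^{\xi_{su}/2}\mid\mathcal F_s]\le\mathbb E[e^{(\ell_s+\ell_u)/2}\mid\mathcal F_s]=1-y_{su}/2\le e^{-y_{su}/2}.$$
For each $j$ and each residue $i$ modulo $j$, successive conditioning in the second inequality shows that
$$\mathbb E\exp\Big(\tfrac12\sum_{s\equiv i\ (\mathrm{mod}\ j)}(\xi_{s,s+j}+y_{s,s+j})\Big)\le1.$$
Give the pair $(j,i)$ weight $w_j/L$. These weights sum to one, so convexity of the exponential proves the first claim.

For the one-step trace, $\Xi=-D_0+\sum_{s\ge0}\xi_{s,s+1}$, where $D_0=\mathrm{KL}(p^\theta(X_0)\,\|\,\tilde p(X_0))$. Successive conditioning in the first inequality gives $\mathbb E\,e^\Xi\le\mathbb E\,e^{-D_0}$. ∎

### B.4. Proof of Proposition 4.3

We follow the averaging argument of Polyak & Juditsky (1992). Write $\bar U=\mathbb E\,U$ and $e_k=\theta_k-\theta^*$. The function $U$ and its first two derivatives are uniformly bounded.

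Lemma B.1 and Jensen's inequality give $\mathbb E\,\Xi(\theta)\le-\mathbb E\,\mathcal E(a)$, which is negative for $\theta\ne\theta^*$. We also have $A+A^\top\succ0$. By compactness, for each $M$ there is $c_M>0$ such that $e^\top\bar U(\theta^*+e)\le-c_M\|e\|^2$ whenever $\|e\|\le M$.

For a suitable constant $c$, the process $\|e_k\|^2+c\sum_{l\ge k}\alpha_l^2$ is a non-negative supermartingale. Hence $\|e_k\|$ converges and is bounded almost surely. Let $\Omega_k=\{\max_{l\le k}\|e_l\|\le M\}$ and $m_k=\mathbb E[\|e_k\|^2\mathbb 1_{\Omega_k}]$. Then
$$m_{k+1}\le(1-2c_M\alpha_k)m_k+O(\alpha_k^2),$$
so $m_k=O(\alpha_k)$. Since $\mathbb P(\bigcap_k\Omega_k)\to1$ as $M\to\infty$, the almost sure limit of $\|e_k\|$ is zero.

The variables $\zeta_k=U_k(\theta_k)-\bar U(\theta_k)-U_k(\theta^*)$ are martingale differences of size $O(\|e_k\|)$, and
$$Ae_k=U_k(\theta^*)+\frac{e_k-e_{k+1}}{\alpha_k}+\zeta_k+O(\|e_k\|^2).$$
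Sum over $k\le n$, using summation by parts on the second term. On $\bigcap_k\Omega_k$, the last three sums are $O_P(n^{\beta/2})$, $O_P(n^{(1-\beta)/2})$ and $O_P(n^{1-\beta})$. All are $o_P(\sqrt n)$. Letting $M\to\infty$, the central limit theorem for $\sum_kU_k(\theta^*)$ completes the proof. ∎

## C. Proofs of results from Section 5

### C.1. Proof of Theorem 5.1

For the one-step trace and $f\in\mathbb V_r$, we have $N_r(f)=f_r$ and
$$2Q(f)=f_r^2+\Big[f_0^2+\sum_{s=0}^{r-1}(f_{s+1}-f_s)^2\Big].$$
For $t\le r$, the bracket is at least $f_t^2/(t+1)$ by Cauchy–Schwarz. For $t>r$, we have $f_t=0$. Corollary 4.2 with $(\tau_1,\tau_2)=(1,t+1)$ proves (i).

With per-step heads, the updates of blocks $t,\dots,H-1$ involve only those blocks and the episode from time $t$ onwards. They are exactly one-step KL-CTD for the process started at $X_t$. Applying (i) at the initial time of that process proves (ii). ∎

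### C.2. Proof of Proposition 5.2

Regard $J=J(p)$ and $M=M(p)$ as positive definite operators on $\mathbf 1^\perp$. The quantities in Equation (8) are $c=\psi^\top JMJ\psi>0$ and $s=\psi^\top JMJMJ\psi>0$. Testing $\Gamma_{\rm TD}\preceq\Gamma_{\rm MC}$ on the vector $(c_1^2/s_1,c_2^2/s_2)$ gives
$$(s_1+s_2)\big(c_1^2/s_1+c_2^2/s_2\big)\le(c_1+c_2)^2.$$
This forces equality in Cauchy–Schwarz, so $s_1/c_1=s_2/c_2$. The two branches are arbitrary, so $s/c$ is a constant $\lambda$ independent of $p$ and $\psi$. Hence $JMJMJ=\lambda JMJ$, and $W=JM=\lambda\,\mathrm{Id}$ on $\mathbf 1^\perp$. This subspace contains all TD errors. ∎

### C.3. Proof of Theorem 5.3

**Lemma C.1.** *Fix a trace, a set $\mathcal S\subseteq\Theta$ and $\lambda\in(0,1]$. If $\mathbb E\,e^{\lambda\Xi(\theta)}\le e^{-c}$ for all $\theta\in\mathcal S$, then $\mathcal S$ contains a batch solution with probability at most $e^{\chi_n-nc}$.*

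*Proof.* Rescale so that $\max\|\psi_i(x)\|=1$ and $\mathrm{diam}(\Theta)=\Lambda$. Then $\theta\mapsto p^\theta(x)$ is 1-Lipschitz into $\ell^1$. By Equation (3), $U$ is bounded by $2H$ and is $2H$-Lipschitz. So $\Xi$ is $2H(1+\Lambda)$-Lipschitz on $\Theta$.

Take a maximal subset of $\mathcal S$ with separation $1/(2nH(1+\Lambda))$. By volume comparison, its size is at most
$$\big(1+4nH\Lambda(1+\Lambda)\big)^d\le e^{\chi_n-1}.$$
A batch solution satisfies $\sum_k\Xi_k(\hat\theta_n)\ge0$. If it lies in $\mathcal S$, then some point of this subset has $\sum_k\Xi_k\ge-1$. For each point, Markov's inequality bounds the probability of this by $e^{1-nc}$. A union bound finishes the proof. ∎

The first claim of the theorem follows from Lemmas B.1 and C.1 with $\lambda=1$.

The converse is the change-of-measure argument of Bahadur (1960). Fix $\theta\in\Theta$ with $|V^\theta(x)-\tilde V(x)|>\varepsilon$, and let
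$$\mu'(y)\propto\mu(y)\exp\big(-\mathrm{KL}(p^\theta(y)\,\|\,\tilde p(y))\big).$$
The law of one example under $(\mu',p^\theta)$ has KL divergence exactly $\mathcal I(\theta)$ from its true law. Under this alternative, consistency implies that the event $E_n=\{|\hat V_n-\tilde V(x)|>\varepsilon\}$ has probability $1-o(1)$. The data-processing inequality gives
$$n\,\mathcal I(\theta)\ge(1-o(1))\log\big(1/\mathbb P(E_n)\big)-\log2.$$
Divide by $n$, let $n\to\infty$, and take the infimum over $\theta$. ∎

## D. Proofs of results from Section 6

### D.1. Proof of Proposition 6.2

If $Q(f)\le0$ for some $f\ne0$, then the corresponding corridor has $A\le0$, and $P_H(K)=\infty$.

Otherwise the convex hull is compact. Let $(\tau_1^*,\tau_2^*)$ maximise the product. The maximum is at least 1, as $r=0$ shows. First-order optimality gives $\tau_1/\tau_1^*+\tau_2/\tau_2^*\le2$ throughout the hull. By homogeneity, Equation (6) holds with $(\tau_1^*,\tau_2^*)$ for all $t$. Corollary 4.2 then gives $P_H(K)\le\tau_1^*\tau_2^*$.

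For equality, write the maximiser as a finite convex combination of generating points. Start the episode in the corresponding corridors with these probabilities, and let all corridors share their parameter. In each corridor, let $\sigma$ maximise $|f_t|$. By Equation (7), $A=1$, $\Sigma=\tau_1^*$ and $F_\sigma=\tau_2^*$. The ratio in Definition 6.1 is therefore $\tau_1^*\tau_2^*$. ∎

### D.2. Proof of Proposition 6.3

For any array with positive definite $Q$, equip $\mathbb V_r$ with the inner product whose squared norm is $2Q$. Let $\mathbf n$ represent the functional $N_r$, and let $\mathbf k_t$ represent $f\mapsto f_t$.

**Lemma D.1.** *With $r=H-1$, we have $P_H(K)\ge\|\mathbf n\|^2\max_t\|\mathbf k_t\|^2$.*

*Proof.* We may assume $\mathbf n\neq0$. Take $f=\mathbf n/\|\mathbf n\|\pm\mathbf k_t/\|\mathbf k_t\|$, choosing the sign so that the two summands have inner product $c\ge0$. Then
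$$Q(f)=1+c,\qquad |N_r(f)|=(1+c)\|\mathbf n\|,\qquad |f_t|=(1+c)\|\mathbf k_t\|.$$
By Equation (7), the corridor for $f$ has ratio $N_r(f)^2f_t^2/Q(f)^2\ge\|\mathbf n\|^2\|\mathbf k_t\|^2$. ∎

**Lower bound.** For a trace, $\max_t\|\mathbf k_t\|^2=\rho$. The indicator $f$ of $\{0,\dots,H-1\}$ has $N_{H-1}(f)=Q(f)=L$. Hence $\|\mathbf n\|^2\ge L^2/(2L)$, and Lemma D.1 applies.

**Upper bound.** Fix $t\le r<H$. The matrix $\mathcal L$ of $\mathcal E$ on $\mathbb V_r$ has diagonal entries $2$ and off-diagonal entries $-w_{|s-u|}\le0$. It is positive definite, so its inverse is entrywise non-negative. We have
$$(\mathcal L\mathbf n)_s=\kappa_{r-s},\qquad(\mathcal L\mathbf 1)_s=\kappa_{r-s}+\kappa_s.$$
Thus every entry of $\mathbf n$ lies in $[0,1]$. It follows that
$$\|\mathbf n\|^2=N_r(\mathbf n)\le L,\qquad\|\mathbf k_t\|^2\le\rho,\qquad0\le\langle\mathbf n,\mathbf k_t\rangle\le1.$$
The Gram matrix of $\mathbf n/\sqrt L$ and $\mathbf k_t/\sqrt\rho$ therefore has largest eigenvalue at most $\tau=1+1/\sqrt{L\rho}$. Equivalently,
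$$N_r(f)^2/L+f_t^2/\rho\le2\tau\,Q(f)\quad\text{for all }f\in\mathbb V_r.$$
Corollary 4.2 gives $P_H(K)\le\tau^2L\rho=(1+\sqrt{L\rho})^2$. ∎

### D.3. Proof of Theorem 6.4

**Part (i).** We may assume that $Q$ is positive definite, and we use the notation of Lemma D.1. For $0\le j\le H$, let $\mathbf 1_j$ be the indicator of $\{j,\dots,H-1\}$, with $\mathbf 1_H=0$.

Since $N_r(\mathbf 1_j)=0$ for $r<j$, only the final term in the definition of $Q(\mathbf 1_j)$ survives. Hence $Q(\mathbf 1_j)=N_{H-1}(\mathbf 1_j)$. This says that $\|\mathbf 1_j\|^2=2\langle\mathbf n,\mathbf 1_j\rangle$, so all these indicators lie on one sphere:
$$\|\mathbf 1_j-\mathbf n\|=\|\mathbf n\|.$$

Define the $H\times(H+1)$ matrix $M_{tj}=\langle\mathbf k_t,\mathbf 1_j-\mathbf n\rangle$. The nuclear norm of a product is at most the product of the Frobenius norms. Together with Lemma D.1, this gives
$$\|M\|_*\le\sqrt{H(H+1)}\,\|\mathbf n\|\max_t\|\mathbf k_t\|\le(H+1)\sqrt{P_H(K)}.$$

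Let $D$ be the $(H+1)\times H$ difference matrix, with $D_{jj}=1$ and $D_{j+1,j}=-1$. Then $(MD)_{tj}=\langle\mathbf k_t,\mathbf 1_j-\mathbf 1_{j+1}\rangle$, so $MD=\mathrm{Id}$. The pseudoinverse therefore satisfies $D^+=M(DD^+)$, where $DD^+$ is an orthogonal projection. The singular values of $D$ are $2\sin\frac{k\pi}{2(H+1)}\le\frac{k\pi}{H+1}$, for $1\le k\le H$. Consequently
$$\|M\|_*\ge\|D^+\|_*\ge\frac{H+1}\pi\sum_{k=1}^H\frac1k\ge\frac{(H+1)\log H}\pi.$$
Comparing the two bounds proves (i).

**Part (ii).** Let $h_j=\sum_{k<j}1/(2k+1)$. Integral comparison gives $h_j\ge\frac12\log(2j+1)$ for $j\ge0$, and $h_j\le1+\frac12\log j$ for $j\ge1$. In particular $L=h_H\le\frac12(\log H+2)$.

The form $Q$ involves only $\kappa_0,\dots,\kappa_{H-1}$. So Equation (5) also holds with the untruncated weights $w_j=2/(4j^2-1)$, $j\ge1$. The Fourier series of $|\sin(\omega/2)|$ gives $\sum_j2w_j(1-\cos j\omega)=\pi|\sin(\omega/2)|$. By Parseval's identity,
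$$\mathcal E(f)=\frac1{2\pi}\int_{-\pi}^{\pi}\pi|\sin(\omega/2)|\,|\hat f(\omega)|^2\,d\omega.$$
The identity $\sin^2(jx)/\sin x=\sum_{k<j}\sin((2k+1)x)$ gives
$$\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos j\omega}{\pi|\sin(\omega/2)|}\,d\omega=\frac4{\pi^2}h_j.$$

Let $\zeta,\zeta'$ be independent and uniform on $\{H,\dots,2H-1\}$. For $f\in\mathbb V_{H-1}$ and $t\ge0$, we have $f_t=f_t-\mathbb Ef_{t+\zeta}$. Moreover,
$$|1-\mathbb Ee^{i\zeta\omega}|^2=2\,\mathbb E[1-\cos\zeta\omega]-\mathbb E[1-\cos(\zeta-\zeta')\omega].$$
Fourier inversion and Cauchy–Schwarz therefore yield
$$f_t^2\le\mathcal E(f)\cdot\frac4{\pi^2}\big(2\,\mathbb Eh_\zeta-\mathbb Eh_{|\zeta-\zeta'|}\big).$$

The first term satisfies $2\,\mathbb Eh_\zeta\le2+\log(2H)$. For the second, fix $\zeta'$. The $i$th smallest of the $H$ values of $2|\zeta-\zeta'|+1$ is at least $i$, so
$$\mathbb Eh_{|\zeta-\zeta'|}\ge\frac{\log H!}{2H}\ge\tfrac12(\log H-1).$$
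Hence $\rho\le\frac2{\pi^2}(\log H+7)$, and
$$\sqrt{L\rho}\le\frac1\pi\sqrt{(\log H+2)(\log H+7)}\le\frac{\log H+9/2}\pi.\tag{9}$$
Since $1+9/(2\pi)<5/2$, Proposition 6.3 proves (ii).

**Part (iii).** The tent $f_s=\min(s+1,l-s)$ on $\{0,\dots,l-1\}$ has maximum $\lceil l/2\rceil$, and satisfies $\sum_{s\in\mathbb Z}(f_s-f_{s+1})^2=2\lceil l/2\rceil$.

For the $j$-step method, $L=j$. Place a tent on the $l=\lceil H/j\rceil$ multiples of $j$ in $\{0,\dots,H-1\}$. This gives $\rho\ge l/4$, so $L\rho\ge H/4$.

For TD($\lambda$), the indicator of a single time gives $\rho\ge1/2$. We also have
$$\sum_s(f_s-f_{s+j})^2\le j^2\sum_s(f_s-f_{s+1})^2,\qquad\sum_jj^2w_j=\sum_{k<H}(2k+1)\lambda^k\le2L^2.$$
The tent with $l=H$ therefore gives $\rho\ge H/(8L^2)$. Hence $L\rho\ge\max\{L/2,\,H/(8L)\}\ge\sqrt H/4$.

Both claims now follow from Proposition 6.3. ∎

### D.4. Proof of Theorem 6.5

Fix $\theta$, use the notation of Appendix B.3, and let $\bar y=\mathbb E\min(Y,1)$. By Cauchy–Schwarz, Lemma B.1, and the bound $e^{-y/2}\le1-\frac13\min(y,1)$,
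$$\mathbb E\,e^{\Xi/(4L)}\le\big(\mathbb E\,e^{-Y/2}\big)^{1/2}\le e^{-\bar y/6}.\tag{10}$$

We bound $\mathrm{err}(\theta)$ in terms of $\bar y$ by stopping. Let $T$ be the first integer $s$ with $\sum_{s'\le s}Y_{s'}>1$, or $\infty$ if there is none. It is a stopping time, and
$$\mathbb E\sum_{s<T}Y_s\le\bar y,\qquad\mathbb P(T<\infty)\le\bar y.$$
Put $a'_s=a_s\mathbb 1\{s<T\}$, so that $a'\in\mathbb V_{H-1}$. For $s<u$,
$$(a'_s-a'_u)^2\le2(a_s-a_u)^2\,\mathbb 1\{s<T\}+2a_u^2\,\mathbb 1\{s<T\le u\}.$$
Condition the first term on $\mathcal F_s$ and the second on $\mathcal F_u$. When $T$ is finite, exactly $j$ values of $s$ satisfy $s<T\le s+j$. Summing with weights $w_j$ therefore gives
$$\mathbb E\,\mathcal E(a')\le2L\bar y+4L\bar y.$$
For any stopping time $\sigma$, using $L\rho\ge1/2$,
$$\mathbb E\,a_\sigma^2=\mathbb E(a'_\sigma)^2+\mathbb E\big[a_\sigma^2\mathbb 1\{T\le\sigma\}\big]\le6L\rho\,\bar y+2\bar y\le10L\rho\,\bar y.$$

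Thus $\mathrm{err}(\theta)\le10L\rho\,\bar y$, and Equation (10) gives
$$\mathbb E\,e^{\Xi/(4L)}\le\exp\big(-\mathrm{err}(\theta)/(60L\rho)\big).$$
By Equation (9), $60L\rho\le7(\log H+5)^2$. Lemma C.1 with $\lambda=1/(4L)$ and $\mathcal S=\{\theta\in\Theta:\mathrm{err}(\theta)>\varepsilon_n\}$ proves the first claim.

For the second claim, write $p=p^{\hat\theta_n}(x)$ and $\tilde p=\tilde p(x)$. Stopping at the visit to $x$ gives $\mathrm{Hel}^2(p,\tilde p)\le\varepsilon_n/\nu(x)$. By Cauchy–Schwarz,
$$\big(z^\top(p-\tilde p)\big)^2\le\mathrm{Hel}^2(p,\tilde p)\sum_i(z_i-\tilde V(x))^2\big(\sqrt{p_i}+\sqrt{\tilde p_i}\big)^2.$$
The inequality $(\sqrt{p_i}+\sqrt{\tilde p_i})^2\le8\tilde p_i+2(\sqrt{p_i}-\sqrt{\tilde p_i})^2$ completes the proof. ∎

## E. Related work

The closest comparisons of TD with MC are the tabular results of Grünewälder & Obermayer (2011) and Cheikhi & Russo (2023). Pan & Schölkopf (2026) likewise trace the variance reduction to aggregation over trajectories. Maystre & Russo (2022) and Maystre et al. (2025) use cross-entropy bootstrapping for survival analysis and sequence classification, and the latter adapt the tabular comparison to that setting. We know of no earlier instance-wise comparison with the MC Cramér–Rao bound for arbitrary features.

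Under function approximation, Ueno et al. (2011) treat TD updates as estimating functions. Their optimal choice depends on conditional moments of the unknown environment. Duan & Wainwright (2022) prove minimax bounds for multi-step kernel TD, and Peng et al. (2025) analyse categorical TD with linearly parametrised signed measures. Wu et al. (2023), Ayoub et al. (2024) and Wang et al. (2024) obtain guarantees for likelihood-based losses under Bellman completeness. Their settings include off-policy data and control, which ours does not. Konidaris et al. (2011) and Daley et al. (2024) motivate mixtures of multi-step targets through models of the variance of the target. Our criterion is the variance of the learned prediction.

Several ingredients have earlier sources.

- Random products of categorical backups appear in Rowland et al. (2024).
- Non-expansiveness of distributional backups in KL divergence goes back to Morimura et al. (2010). Lemma B.1 combines this idea with the exponential method for likelihood estimation (Zhang, 2006).
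- Dirichlet forms describe the drift of scalar TD in Ollivier (2018) and Liu & Olshevsky (2021).
- Proposition 5.2 is in the spirit of Godambe (1960) and of self-efficiency (Meng, 1994).
- The constant $\pi^{-1}\log H$ is that of the factorisation norm of the triangular matrix (Mathias, 1993). The nuclear-norm step in Theorem 6.4(i) is standard in discrepancy theory and private counting (Matoušek et al., 2020; Henzinger et al., 2023).

The contribution here is the exact reduction of TD variance to these deterministic problems, the resulting dominance theorems, and a trace that attains the lower bound.
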